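# Data-Driven Estimation of the Volume of a Domain of Attraction: Minimax Exponents from the Edge State and the Zubov Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately the volume of a domain of attraction (DOA) can be estimated from $n$ snapshot pairs. Initial states are uniform on a trapping region in $\mathbb R^d$, successors are exact or carry Gaussian noise, and the sampled map has $s>1+d/2$ continuous derivatives. We determine the local minimax exponent for two volumes.

The first is the DOA volume, when the DOA boundary is the smooth stable manifold of one hyperbolic equilibrium or periodic orbit. Its exponent is an explicit function of the characteristic exponents of that orbit. With fixed noise, it equals the dimension-free value $s/(2s+1)$ exactly when the total contraction rate along the boundary is at most $2+1/s$ times the repulsion rate.

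The second is the volume of the superlevel sets of the trapezoidal Zubov function, averaged over positive thresholds. It needs no assumption on the boundary. Its exponent depends on the Jacobian at the stable equilibrium and on the order, but not the weight, of the cost. For $d\ge3$, a quadratic cost never gives the parametric exponent $1/2$, while a cost of sufficiently high order does.

## 1 Introduction

The size of its domain of attraction is a basic measure of the robustness of a stable equilibrium. Under the name *basin stability*, it is usually computed by simulating many long trajectories and counting those that converge [1]. When only short recorded transitions are available, this count cannot be made.

Zubov's method [2] describes the DOA as the positivity set of a function $\zeta$ built from a cost. Meng, Zhou and Liu [3] obtained $\zeta$ by iterating a learned Zubov–Koopman operator. Tang [4] learned this operator from snapshots with a linear–Sobolev kernel, proved an error bound for $\zeta$ that deteriorates with the dimension, and estimated the DOA by a superlevel set of the learned function. The experiments there use a quadratic cost and obtain the reference DOA and its volume from long simulations. This suggests a question that, to our knowledge, has not been studied:

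> How accurately do the snapshots alone determine the volume of the DOA and of the Zubov superlevel sets, and does the choice of cost matter?

The closest results concern regression. Chen and Gao [5] proved that, with fixed noise, the volume of a regular superlevel set of an $s$-smooth regression function has minimax rate $n^{-s/(2s+1)}$. Blanchet, Chen, Lu and Ying [6] showed that an integral has rate $n^{-1/2}(\sigma+n^{-s/d})$ at noise level $\sigma$, including $\sigma=0$. Single integral curves of noisy vector fields were treated in [7].

These results do not determine the rate for a DOA. The position of a boundary point depends on the dynamics along its entire forward orbit, and these orbits crowd together. We show that the exponent of [5] can fail for this reason, and we find the exponent that replaces it.

**Technical contributions.** Under the assumptions of Section 2, we prove the following.

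1. Both volumes have first-order expansions in the sampled map, given by Neumann series of weighted Koopman operators (Lemmas 3.1 and 3.2). We compute the exponent of their modulus of continuity (Theorem 3.4).
2. A one-step estimator attains the resulting rate without being given any eigenvalue. No estimator has a better exponent, even if it knows that the snapshots come from a flow (Theorem 4.1).
3. Explicit inequalities decide when the exponent is free of the dimension (Corollary 4.2).

The use of a modulus of continuity follows Donoho and Liu [8]. The one-step correction and the method of two priors are standard [9, 10]. The boundary is constructed by the graph transform of normally hyperbolic theory [11].

**Organization and notation.** Section 2 sets up the problem, Section 3 studies sensitivity, and Section 4 gives the estimator and the main theorem. Examples and conclusions follow, and the proofs are in the Appendix. We write $\|\cdot\|_j$ for the $C^j(\mathbb X)$ norm and $|E|$ for the volume of a set $E$. Constants $c,C>0$ may change from line to line.

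## 2 Preliminaries

### 2.1 Systems and Snapshots

The sampling interval is the unit of time.

**Assumption 2.1 (State space).** Let $d\ge2$, and let $s>1+d/2$ be an integer. The set $\mathbb X\subset\mathbb R^d$ is the closure of a bounded connected open set with smooth boundary, and $0\in\operatorname{int}\mathbb X$. The reference field $f_0$ is $C^\infty$, compactly supported in $\mathbb R^d$, and points strictly into $\mathbb X$ along $\partial\mathbb X$. Moreover, $f_0(0)=0$ and $J=Df_0(0)$ is Hurwitz.

Let $S^t$ be the flow of $f_0$, and put $F_0=S^1$. For small $\delta,r>0$, define
$$
\mathcal N_\delta=\{F\in C^2: F(0)=0,\ \|F-F_0\|_2\le\delta\},\qquad
\mathcal M_r=\{F\in C^s: F(0)=0,\ \|F-F_0\|_s\le r\}.
$$
These maps send $\mathbb X$ into its interior. Let $\mathcal F_r\subset\mathcal M_r$ consist of the time-one maps of $C^1$ fields that agree with $f_0$ at the origin and near $\partial\mathbb X$.

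The data are $n$ independent pairs $(x_i,y_i)$ with
$$
x_i\sim\operatorname{Unif}(\mathbb X),\qquad y_i=F(x_i)+\sigma\xi_i,
$$
where $\xi_i\sim N(0,I_d)$ is independent of $x_i$. The level $\sigma\in[0,1]$ is known and may depend on $n$. Exact snapshots correspond to $\sigma=0$. Set
$$
\varepsilon_n=n^{-1/2}(\sigma+n^{-s/d}).
$$

### 2.2 The Two Volumes

**Definition 2.2 (DOA volume).** Let $\mathbb A(F)=\{x\in\mathbb X:F^kx\to0\}$ and $V_{\mathbb A}(F)=|\mathbb A(F)|$.

For this volume only, we need the following hypothesis.

**Assumption 2.3 (Edge state).** There is a smooth function $\varphi$ on $\mathbb X$ with these properties.

1. $\mathbb A(F_0)=\{\varphi>0\}$. The set $\Gamma=\{\varphi=0\}$ is nonempty and forward invariant under the flow, and $\nabla\varphi\ne0$ on it.
2. All orbits in $\Gamma$ converge to one equilibrium or periodic orbit $\Lambda$, the *edge state*. It is exponentially stable within $\Gamma$, and its exponent transverse to $\Gamma$ is positive. If $\Lambda$ is periodic, the sampling interval is not an integer multiple of its period.
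3. Every $F_0$-orbit in $\{\varphi<0\}$ enters a compact set $\mathbb X'\subset\{\varphi<0\}$ with $F_0(\mathbb X')\subset\operatorname{int}\mathbb X'$.

Now take the cost $\omega(x)=\alpha|x|^p$, with $\alpha>0$ and $p\ge2$ even. When only states are recorded, [4] proposes the trapezoidal weight. It gives the operator $g\mapsto e^{-(\omega+\omega\circ F)/2}\,g\circ F$, with invariant element
$$
\zeta_F=\exp(\omega/2-v_F),\qquad v_F=\sum_{k\ge0}\omega\circ F^k .
$$
The positivity set of $\zeta_F$ is $\mathbb A(F)$.

**Definition 2.4 (Zubov volume).** Let $\Psi$ be smooth and nondecreasing on $[0,1]$ and zero near $0$, with $\Psi'(\zeta_{F_0})\not\equiv0$. Define
$$
V_\Psi(F)=\int_{\mathbb X}\Psi(\zeta_F)\,dx=\int_0^1|\{\zeta_F\ge\vartheta\}|\,\Psi'(\vartheta)\,d\vartheta .
$$

### 2.3 The Exponent

To each volume we attach a dimension $m$, contraction rates $\mu_1\le\dots\le\mu_m$, and a discount rate $\lambda$.

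| Volume | $m$ | $-\mu_1,\dots,-\mu_m$ | $\lambda$ |
|---|---|---|---|
| $V_{\mathbb A}$ | $d-1$ | real parts of the exponents of $\Lambda$ within $\Gamma$ | transverse exponent of $\Lambda$ |
| $V_\Psi$ | $d$ | real parts of the eigenvalues of $J$ | $(p-1)\mu_1$ |

For a periodic edge state these are Floquet exponents, and $\mu_1=0$. Define
$$
\boxed{\ \beta=\min_{\tau\ge0}\ \frac{s+\lambda\tau}{2s+d-m+\sum_{i=1}^m\min\{1,\mu_i\tau\}}\ }\tag{1}
$$
The ratio is monotone between consecutive breakpoints $1/\mu_j$ and increases after the last one. Hence the minimum is attained at $0$ or at a breakpoint, and $s/(2s+d)<\beta\le1/2$.

## 3 Sensitivity of the Volumes

### 3.1 First-Order Expansions

For $V=V_{\mathbb A}$ and $V=V_\Psi$, we find linear functionals $L_F$ such that
$$
|V(F+u)-V(F)-L_Fu|\le C\|u\|_0\|u\|_1\qquad(F,\ F+u\in\mathcal N_\delta).\tag{2}
$$
Each $L_F$ is controlled by orbits starting in an $m$-dimensional compact set $\mathbb Y$:
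$$
|L_Fu|\le C\sum_{k\ge0}e^{-(\lambda-\eta)k}\int_{\mathbb Y}|u(\iota T^kz)|\,dz .\tag{3}
$$
Here $\eta>0$ is arbitrary, and $\delta$ and $C$ depend on it. The set $\mathbb Y$ and the maps $\iota,T$ are specified in the next two lemmas.

**Lemma 3.1 (DOA volume).** Let Assumptions 2.1 and 2.3 hold. For $F\in\mathcal N_\delta$, the boundary $\Gamma_F$ of $\mathbb A(F)$ in $\mathbb X$ is a $C^{1,1}$ graph $\iota(\Gamma)$. Let $\nu$ be its unit normal pointing into $\mathbb A(F)$. Then (2) and (3) hold with $\mathbb Y=\Gamma$, $T=\iota^{-1}F\iota$, and
$$
L_Fu=\sum_{k\ge0}\int_{\Gamma_F}\frac{\nu(F^{k+1}x)\cdot u(F^kx)}{\nu(F^{k+1}x)\cdot DF^{k+1}(x)\nu(x)}\,dS(x).\tag{4}
$$

This is the Neumann series of a Zubov–Koopman operator on the boundary, whose cost is the normal expansion rate.

**Lemma 3.2 (Zubov volume).** Let Assumption 2.1 hold. There is a compact set $\mathbb Y\subset\mathbb A(F_0)$, forward invariant under the flow and under $\mathcal N_\delta$, such that (2) and (3) hold with $\iota=\mathrm{id}$, $T=F$, and
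$$
L_Fu=-\sum_{k\ge0}\int_{\{\zeta_F>0\}}\zeta_F\Psi'(\zeta_F)(x)\ \nabla v_F(F^{k+1}x)\cdot u(F^kx)\,dx.\tag{5}
$$

### 3.2 The Modulus of Continuity

In the rest of the paper, $V$ is either volume, under the hypotheses of the corresponding lemma. For $0<\varrho\le1$, put
$$
N_k(\varrho)=\varrho^{d-m}\prod_{i=1}^m\max\{\varrho,e^{-\mu_ik}\}.
$$

**Lemma 3.3 (Crowding of orbits).**

(a) For each $\eta>0$ there are $\delta,C>0$ such that, for all $F\in\mathcal N_\delta$ and all $k,\varrho,y$,
$$
\operatorname{vol}_m\{z\in\mathbb Y:|\iota T^kz-y|\le\varrho\}\le Ce^{\eta k}\varrho^d/N_k(\varrho).
$$

(b) The $2\varrho$-neighborhood of $F_0^k\mathbb Y$ has volume at most $C(k+1)^CN_k(\varrho)$.

This lemma explains (1). A perturbation of height $\varrho^s$ on the neighborhood in (b) changes $V$ by about $\varrho^se^{-\lambda k}$. Its squared $L^2$ norm is about $\varrho^{2s}N_k(\varrho)$. The variable $\tau$ stands for $k/\log(1/\varrho)$. To make this precise, define
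$$
\Omega_F(\varepsilon)=\sup\{|L_Fu|:\|u\|_s\le1,\ \|u\|_{L^2}\le\varepsilon\}.
$$

**Theorem 3.4 (Modulus of continuity).** Fix $\eta>0$.

(i) There are $\delta,C>0$ with $\Omega_F(\varepsilon)\le C\varepsilon^{2\beta-\eta}$ for all $F\in\mathcal N_\delta$ and $0<\varepsilon<1$.

(ii) For all small $\varepsilon$ there is a smooth field, equal to $f_0$ at the origin and near $\partial\mathbb X$, whose time-one map $F_1=F_0+u$ satisfies
$$
\|u\|_{L^2}\le\varepsilon,\qquad |V(F_1)-V(F_0)|\ge\varepsilon^{2\beta+\eta}.
$$
As $\varepsilon\to0$, both $\|u\|_s$ and $\sup_{u(x)\ne0}\operatorname{dist}(F_0x,\mathbb Y)$ tend to zero.

## 4 Volume Learning and Error Analysis

### 4.1 The Estimator

Take $n$ even, and fix $M\ge\|F_0\|_s+1$. We identify $\psi\in L^2$ with the functional $u\mapsto\int\psi\cdot u$, and write $\|\cdot\|_*$ for the norm dual to $\|\cdot\|_s$.

**Algorithm 1 (One-step volume estimation).**

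1. Lay a grid of mesh $h=\varepsilon_n^{2/(2s+d)}\log n$. Find $\widehat F$ with $\widehat F(0)=0$ and $\|\widehat F\|_s\le M$ such that, in each grid cube contained in $\mathbb X$, the mean of the residuals $y_i-\widehat F(x_i)$ with $i\le n/2$ has norm at most $h^s$.
2. Form $L_{\widehat F}$ from (4) or (5). Choose a continuous $\psi$ that minimizes
$$\|L_{\widehat F}-\psi\|_*+\varepsilon_n\|\psi\|_{L^2}$$
to within $\varepsilon_n$.
3. Return
$$\widehat V=V(\widehat F)+\frac{2|\mathbb X|}{n}\sum_{i>n/2}\psi(x_i)\cdot\bigl(y_i-\widehat F(x_i)\bigr).$$

If a step is undefined, return $0$. Choices are made from fixed countable dense sets, so $\widehat V$ is measurable. Both optimization problems are convex; we make no claim about their computational cost.

### 4.2 Error Analysis

**Theorem 4.1 (Minimax exponent).** Let Assumption 2.1 hold. Let $V=V_\Psi$, or let $V=V_{\mathbb A}$ and suppose also Assumption 2.3. For every $\eta>0$ and every sequence of noise levels in $[0,1]$, the following hold.

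(i) There is $r>0$ such that
$$
\sup_{F\in\mathcal M_r}\mathbb P_F\bigl(|\widehat V-V(F)|>\varepsilon_n^{2\beta-\eta}\bigr)\longrightarrow0 .
$$

(ii) For every small $r>0$, with the infimum taken over all estimators,
$$
\liminf_{n\to\infty}\ \inf_{\widetilde V}\ \sup_{F\in\mathcal F_r}\mathbb P_F\bigl(|\widetilde V-V(F)|>\varepsilon_n^{2\beta+\eta}\bigr)\ge\tfrac12 .
$$

The minimax exponent in $n$ is therefore $\beta$ for fixed $\sigma>0$, and $(1+2s/d)\beta$ for exact snapshots. Both are strictly larger than the exponents $s/(2s+d)$ and $s/d$ obtained by inserting the uniform error of $\widehat F$ into $V$.

**Corollary 4.2 (When the dimension matters).** Under the hypotheses of Theorem 4.1:

(i) For $V_{\mathbb A}$, we have $\beta\le s/(2s+1)$, with equality if and only if
$$
\mu_1+\dots+\mu_{d-1}\le(2+1/s)\lambda .
$$

(ii) For $V_\Psi$, we have $\beta=1/2$ if and only if
$$
|\operatorname{tr}J|\le2(p-1)\mu_1 .
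$$
For $p=2$ this happens only when $d=2$ and $\mu_1=\mu_2$. Indeed, $p=2$ always gives $\beta\le(s+1)/(2s+d)$.

**Remark 4.3 (Choice of cost).** The stability analysis in [4] requires a large weight $\alpha$. The weight does not appear in (1). What matters here is the order $p$, which determines how strongly the cost discounts the orbits that accumulate at the origin.

**Remark 4.4 (Scope).** Theorem 4.1 identifies exponents, not logarithmic factors or constants. Smoothness is measured on the sampled map. The lower bound concerns snapshot pairs, and does not cover data that also include integrals along the trajectories.

## 5 Examples

All values below are computed from (1).

### 5.1 A Bistable System in Any Dimension

Consider
$$
\dot x_1=-x_1(1-x_1)(2-x_1),\qquad \dot x_i=-\mu x_i\quad(2\le i\le d),
$$
on a large ball centered at the saddle $(1,0,\dots,0)$. Both assumptions hold, with $\varphi=1-x_1$ and $\lambda=1$. For the DOA volume,
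$$
\beta=\min\Bigl\{\frac{s}{2s+1},\ \frac{s+1/\mu}{2s+d}\Bigr\}.
$$
The DOA is the same for every $\mu>0$, yet every exponent in $(s/(2s+d),\,s/(2s+1)]$ occurs.

For $d=s=4$ and $\mu=1/2$, the DOA volume has $\beta=4/9$. The Zubov volume with quadratic cost has $\beta=5/12$. Passing to the smooth Zubov functional can thus make estimation harder.

### 5.2 The Benchmarks of [4]

The following statements apply whenever these systems are placed in trapping regions that satisfy the relevant assumptions.

The first two benchmarks have a repelling limit cycle as their boundary. Then $\mu_1=0$, and the DOA volume has $\beta=s/(2s+1)$.

The saddle of the single-machine system has eigenvalues $1/2$ and $-1$. Thus $\mu_1=2\lambda$, which is the largest ratio that satisfies Corollary 4.2(i) for every $s$.

For the two-machine system, the rates at the origin are $0.219,\,0.219,\,0.231,\,0.231$. With $s=4$, the Zubov volume has $\beta\approx0.416$ for the quadratic cost and $\beta=1/2$ for the quartic cost.

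## 6 Conclusions

For a DOA bounded by the smooth stable manifold of one edge state, the linearization at that state determines the minimax exponent for its volume. For threshold-averaged Zubov volumes, the same formula applies at the stable equilibrium, with a discount rate set by the order of the cost. The DOA volume remains open for boundaries that contain saddles of higher index or are fractal.

## Appendix: Proofs

We use two standard inequalities, valid for $0<\varrho\le1$:
$$
|u(x)|\le C\bigl(\varrho^s\|u\|_s+\varrho^{-d/2}\|u\|_{L^2(B(x,\varrho)\cap\mathbb X)}\bigr),\qquad
\|u\|_1\le C\bigl(\varrho^{-1}\|u\|_0+\varrho^{s-1}\|u\|_s\bigr).\tag{6}
$$
Both follow from Taylor's formula and the equivalence of norms on polynomials over an interior cone. If $\|u\|_s\le1$ and $\|u\|_{L^2}\le\varepsilon$, they give
$$
\|u\|_j\le C\varepsilon^{2(s-j)/(2s+d)}\quad(j=0,1),\qquad \|u\|_0\|u\|_1\le C\varepsilon^{1+c_*}.\tag{7}
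$$
Here $c_*=(2s-d-2)/(2s+d)>0$. In A.1 and A.2, write $F'=F+u$ and $R=\|u\|_0\|u\|_1$.

### A.1 Proof of Lemma 3.1

*Coordinates.* The field $f_0$ is tangent to $\Gamma$ and transverse to $\partial\mathbb X$, so $\Gamma$ is transverse to $\partial\mathbb X$. A neighborhood of $\Gamma$ in $\mathbb X$ therefore has coordinates $(z,t)\in\Gamma\times[-t_0,t_0]$ with $t=\varphi$. Write $F=(P,Q)$ in these coordinates, and put $T_0=F_0|_\Gamma$ and $a_0=\partial_tQ_0(\cdot,0)>0$.

Uniformly on $\Gamma$,
$$
\prod_{i<k}a_0\circ T_0^i=e^{\lambda k+o(k)},\qquad \|DT_0^k\|\le e^{o(k)}.\tag{8}
$$
By averaging over finitely many iterates, we may multiply $\varphi$ by a positive function and choose a metric on $\Gamma$ so that $a_0\ge e^{\lambda/2}$ and $\|DT_0\|\le e^{\lambda/8}$.

*The invariant graph.* Consider the transform
$$
\mathcal G\gamma=a_0^{-1}\,\gamma\circ P(\cdot,\gamma)-a_0^{-1}\bigl[Q(\cdot,\gamma)-a_0\gamma\bigr].
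$$
Use the norm $\|\gamma\|_\infty+\kappa\|\nabla\gamma\|_\infty+\kappa^2\|\nabla^2\gamma\|_\infty$ with $\kappa$ small. For small $\gamma$ and $\delta$, the first term has norm at most a fixed fraction, less than one, of that of $\gamma$. The second has norm $O(\|\gamma\|_{C^2}^2+\delta)$.

So $\mathcal G$ preserves a ball of radius $C\delta$. On that ball it contracts the supremum norm by a factor $e^{-\lambda/2}+O(\delta)$. Its iterates converge uniformly to a fixed point $\gamma$ of $C^{1,1}$ norm $O(\delta)$, whose graph $\iota(z)=(z,\gamma(z))$ is forward invariant under $F$. The induced map $T$ is $C^1$-close to $T_0$.

Put $\varphi_F=t-\gamma(z)$. Then $\varphi_F\circ F=a\varphi_F$ with $a$ uniformly Lipschitz. Fix $t_1>0$ small enough that $a\ge e^{\lambda/4}$ on $\{|t|\le t_1\}$ for all small $\delta$.

By compactness and Assumption 2.3, we may decrease $\delta$ so that, for every map in $\mathcal N_\delta$, the set $\{\varphi\ge t_1\}$ is attracted to the origin and $\{\varphi\le-t_1\}$ is trapped in $\mathbb X'$.

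*Displacement of the graph.* On the graph, solve
$$
ab=b\circ F+\nabla\varphi_F(F)\cdot u
$$
by the Neumann series. Since $\min a>\max\{1,\operatorname{Lip}T\}$ with a uniform margin, we have $\|b\|_\infty\le C\|u\|_0$ and $\operatorname{Lip}b\le C\|u\|_1$. Extend $b$ to be independent of $t$.

The difference between the two sides of this equation vanishes on the graph and has Lipschitz constant $O(\|u\|_1)$. It is therefore $O(\|u\|_1|\varphi_F|)$. For $\varphi'=\varphi_F+b$, Taylor's formula now gives
$$
|\varphi'(F'x)-a(x)\varphi'(x)|\le C\|u\|_1|\varphi'(x)|+CR\qquad(|t|\le t_1).
$$
If $|\varphi'(x)|>C_1R$ with $C_1$ large, then $\varphi'$ keeps its sign and grows geometrically along the $F'$-orbit until that orbit leaves $\{|t|\le t_1\}$. The sign decides its fate. Hence, within this collar,
$$
\{t>\gamma-b+C_1R\}\subset\mathbb A(F')\subset\{t\ge\gamma-b-C_1R\}.
$$
Taking $u=0$ identifies the graph with $\Gamma_F$. Integrating in $t$ gives (2), with
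$$
L_Fu=\int_{\Gamma_F}\frac{b\,dS}{|\nabla\varphi_F|},\qquad
b(x)=\sum_{k\ge0}\frac{\nabla\varphi_F(F^{k+1}x)\cdot u(F^kx)}{\prod_{i\le k}a(F^ix)}.\tag{9}
$$
Differentiating $\varphi_F\circ F=a\varphi_F$ at points of $\Gamma_F$ turns (9) into (4).

Finally, the product in (8) exceeds $e^{(\lambda-\eta)k}$ for some fixed $k$, and this persists for small $\delta$. Splitting orbits into blocks of that length gives (3). ∎

### A.2 Proof of Lemma 3.2

Let $U$ be a small Lyapunov ellipsoid around the origin. The cost is bounded below outside $U$, and $\Psi$ vanishes near zero. Hence there is a fixed $k_1$ such that $\Psi(\zeta_F(x))\ne0$ implies $F^{k_1}x\in U$ for all $F\in\mathcal N_\delta$.

For small $\delta$, all such $x$ lie in $\mathbb Y=\{x\in\mathbb X:F_0^{k_1}x\in2\overline U\}$. This set has the stated invariance. On a neighborhood of it, the chain rule and a norm adapted to $e^J$ give
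$$
|F^kx|\le Ce^{-(\mu_1-\eta')k}|x|,\qquad \|DF^k\|+\|D^2F^k\|\le Ce^{-(\mu_1-\eta')k},
$$
for any prescribed small $\eta'>0$. Thus $v=v_F$ is uniformly $C^2$, $|\nabla v(x)|\le C|x|^{p-1}$, and $|F'^kx-F^kx|\le C\|u\|_0$.

Since $\omega=v-v\circ F$, telescoping gives
$$
v_{F'}-v=\sum_{k\ge0}(v\circ F'-v\circ F)\circ F'^k .
$$
Put $q=\nabla v(F)\cdot u$. Because $u(0)=0$, we have
$$
(v\circ F'-v\circ F)(y)=q(y)+O(R|y|),\qquad |q(y)-q(y')|\le C\|u\|_1(|y|+|y'|)\,|y-y'| .
$$
Summing the resulting geometric series yields $v_{F'}-v=\sum_kq\circ F^k+O(R)$. A Taylor expansion of $\Psi(e^{\omega/2-v})$ in $v$ proves (2) and (5). The bound on $\nabla v$ proves (3). ∎

### A.3 Proof of Lemma 3.3

*(a)* A fixed iterate of $T$ maps $\mathbb Y$ into any prescribed neighborhood of the edge state (or of the origin), provided $\delta$ is small. This iterate is injective, with Jacobian bounded below. It suffices to work in that neighborhood.

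At an equilibrium, take a small invariant ellipsoid $U$ in a chart. At a periodic orbit, lift to real Floquet coordinates and take $U=\mathbb R\times(\text{ellipsoid})$. In both cases $U\subset\mathbb R^m$ is convex and $TU\subset U$. On $U$, the derivative $DT$ is as close as we wish to a constant matrix $\Theta$ whose eigenvalues have moduli $e^{-\mu_i}$.

Let $j$ be the number of indices with $\varrho e^{\mu_ik}<1$. The required bound is
$$
Ce^{\eta k}\varrho^je^{(\mu_1+\dots+\mu_j)k},
$$
which is trivial if $j=0$. Otherwise $j=m$ or $\mu_j<\mu_{j+1}$. Split $\mathbb R^m=E\oplus E'$, where $E$ is the spectral subspace for the $j$ slowest rates, and let $\pi_E$ be the associated projection.

In adapted norms, every matrix sufficiently close to $\Theta$ preserves the cone $\{|\xi_{E'}|\le|\xi_E|\}$ and annihilates no nonzero vector in it. It also multiplies the $\pi_E$-projected volume of any $j$-plane in the cone by at least $e^{-(\mu_1+\dots+\mu_j)-\eta/2}$.

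By convexity, $Tz-Tz'$ is such a matrix applied to $z-z'$. Hence $\pi_ET^k$ is injective on each slice $U\cap(z+E)$, with Jacobian at least $e^{-(\mu_1+\dots+\mu_j+\eta/2)k}$. Change of variables on each slice, followed by Fubini's theorem, gives the bound.

In the periodic case we restrict initial points to one fundamental domain. Their images meet $O(k+1)$ lifts of the ball, and this factor is absorbed in $e^{\eta k/2}$.

*(b)* We use Hartman's theorem [12]: a $C^2$ local diffeomorphism with a fixed point whose multipliers all lie strictly inside the unit circle is locally $C^1$-conjugate to its derivative.

At an equilibrium, it shows that $F_0^k\mathbb Y$ lies in the image, under a uniformly Lipschitz map, of a box with sides $C(k+1)^Ce^{-\mu_ik}$.

At a periodic orbit of period $\ell$, apply it to a Poincaré map within $\Gamma$. Successive return times differ from $\ell$ by a summable amount, so an orbit makes $k/\ell+O(1)$ returns by time $k$. Flowing the corresponding image of the section for a bounded time gives the same description, with one side of constant length.

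Thus $F_0^k\mathbb Y$ is covered by $C(k+1)^C\prod_i\max\{1,e^{-\mu_ik}/\varrho\}$ balls of radius $\varrho$, which proves (b). ∎

### A.4 Proof of Theorem 3.4

*(i)* Let $\|u\|_s\le1$ and $\|u\|_{L^2}\le\varepsilon$. Apply (3) and Lemma 3.3(a) with a small parameter $\eta'\le\lambda/2$. Integrate the first inequality of (6), and use Cauchy–Schwarz and Fubini, to get
$$
\int_{\mathbb Y}|u(\iota T^kz)|\,dz\le Ce^{\eta'k}\bigl(\varrho^s+\varepsilon N_k(\varrho)^{-1/2}\bigr).
$$
For each $k$, choose $\varrho\in(0,1)$ with $\varrho^{2s}N_k(\varrho)=\varepsilon^2$, and put $\tau=k/\log(1/\varrho)$. Then
$$
\varepsilon^2=\varrho^{\,2s+d-m+\sum_i\min\{1,\mu_i\tau\}},\qquad e^{-\lambda k}\varrho^s=\varrho^{s+\lambda\tau}\le\varepsilon^{2\beta}.\tag{10}
$$
The $k$th term of (3) is therefore at most $Ce^{2\eta'k}\varepsilon^{2\beta}$. Use this bound for $k\le(2/\lambda)\log(1/\varepsilon)$. The remaining terms sum to $O(\varepsilon)$, because $\|u\|_0\le1$. Since $2\beta\le1$ and $\eta'$ is arbitrary, (i) follows.

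*(ii)* We may assume $\eta<c_*$. Let $\tau$ be a minimizer in (1); for $V_\Psi$, it satisfies $\tau\le1/\mu_1$. Define $\varrho$ by the first equation in (10), and put $k=\lceil\tau\log(1/\varrho)\rceil+k_0$, with $k_0$ a large constant. Then $k=O(\log(1/\varepsilon))$ and
$$
\varrho^{2s}N_k(\varrho)\le\varepsilon^2,\qquad \varrho^se^{-\lambda k}\ge c\,\varepsilon^{2\beta}.
$$

Choose a smooth $\chi$ with values in $[0,1]$, equal to one on $F_0^k\mathbb Y$ and supported in its $2\varrho$-neighborhood, with derivatives of order $j$ bounded by $C\varrho^{-j}$. Set $f_1=f_0+g$, where
$$
g=\varepsilon^{\eta/2}\varrho^s\chi\,\nabla\varphi\quad\text{for }V_{\mathbb A},\qquad
g=\varepsilon^{\eta/2}\varrho^s\chi\,e^{\mu_1k}x\quad\text{for }V_\Psi .
$$
This field vanishes at the origin and near $\partial\mathbb X$. In the second case $e^{\mu_1k}\le C/\varrho$, and $e^{\mu_1k}|x|\le Ck^C$ on the support. In both cases Lemma 3.3(b) gives
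$$
\|g\|_s\le Ck^C\varepsilon^{\eta/2},\qquad \|g\|_{L^2}\le Ck^C\varepsilon^{1+\eta/2}.
$$

Let $S_1^t$ be the flow of $f_1$. Differentiating $S^{1-t}\circ S_1^t$ in $t$ gives
$$
u(x)=\int_0^1DS^{1-t}(S_1^tx)\,g(S_1^tx)\,dt .
$$
So $\|u\|_s\le C\|g\|_s\to0$ and $\|u\|_{L^2}\le C\|g\|_{L^2}\le\varepsilon$. If $u(x)\ne0$, the $f_0$-orbit of $x$ meets the support of $g$ by time one, so $\operatorname{dist}(F_0x,\mathbb Y)\le C\varrho$.

Replacing $S_1^t$ by $S^t$ in the integral changes $u$ by $O(\|g\|_0\|g\|_1)=O(\varepsilon^{1+c_*})$, by (7). After this replacement, the inner product in the $j$th term of (9) or (5) becomes
$$
\int_0^1\bigl[\nabla(\Phi\circ S^{1-t})\cdot g\bigr](S^{j+t}x)\,dt,\qquad \Phi=\varphi\ \text{ or }\ \Phi=v_{F_0},\tag{11}
$$
respectively. We show that all these terms are nonnegative and that the term $j=k$ is large. Note that $\chi(S^{k+t}x)=1$ for $x\in\mathbb Y$.

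For $V_{\mathbb A}$, on $\Gamma$ the gradient of $\varphi\circ S^{1-t}$ is a uniformly positive multiple of $\nabla\varphi$. Hence (11) is nonnegative. By (8), the term $j=k$ contributes at least $\varepsilon^{\eta/2+o(1)}\varrho^se^{-\lambda k}$.

For $V_\Psi$, the Taylor expansion of $v_{F_0}\circ S^{1-t}$ at the origin starts with a positive definite form of degree $p$. Euler's identity gives
$$
y\cdot\nabla(v_{F_0}\circ S^{1-t})(y)\ge c|y|^p
$$
near the origin, and hence on the support of $g$ if $k_0$ is large. So (11) is again nonnegative.

By Hartman's theorem, $\inf_{t\ge0}e^{\mu_1t}|S^tx|>0$ for almost every $x\in\mathbb Y$. On a set of positive measure, both this infimum and $\zeta_{F_0}\Psi'(\zeta_{F_0})$ are therefore bounded below. The term $j=k$ contributes at least $c\,\varepsilon^{\eta/2}\varrho^se^{-(p-1)\mu_1k}$ in absolute value.

In both cases, (2) and (7) give
$$
|V(F_1)-V(F_0)|\ge\varepsilon^{2\beta+\eta/2+o(1)}-C\varepsilon^{1+c_*}\ge\varepsilon^{2\beta+\eta}.\qquad∎
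$$

### A.5 Proof of Theorem 4.1(i)

Take $\delta$ from Theorem 3.4(i), applied with $\eta/2$, and let $r=\min\{1,\delta\}/2$. All estimates below are uniform in $F\in\mathcal M_r$.

We have $nh^d\ge\log^dn$ and $\sigma(nh^d)^{-1/2}\le h^s(\log n)^{-s-d/2}$. By the Chernoff and Gaussian tail bounds, with probability tending to one, every cube contains at least $cnh^d$ points and has a noise mean of norm at most $h^s/2$. On this event Step 1 is feasible.

The error $w=F-\widehat F$ then has an empirical mean of norm at most $2h^s$ in every cube. Hence $\|w\|_0\le2h^s+Ch\|w\|_1$. The second inequality in (6), with $\varrho$ a large multiple of $h$, yields
$$
\|w\|_0\le Ch^s,\qquad\|w\|_1\le Ch^{s-1}.
$$
Since $s\ge3$, interpolation also gives $\|w\|_2\to0$, so $\widehat F\in\mathcal N_\delta$. Moreover,
$$
h^{2s-1}=o(\varepsilon_n),\qquad h^s\le(\sigma+n^{-s/d})\log^sn .
$$

By definition of the modulus,
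$$
|L_{\widehat F}u|\le\Omega_{\widehat F}(\varepsilon_n)\max\{\|u\|_s,\ \|u\|_{L^2}/\varepsilon_n\}.
$$
Extend this functional from the diagonal of $C^s\times L^2$ by the Hahn–Banach theorem. The extension shows that the infimum in Step 2 is at most $\Omega_{\widehat F}(\varepsilon_n)$.

Condition on the first half of the data. By (2), the bias of $\widehat V$ is at most
$$
2M\|L_{\widehat F}-\psi\|_*+Ch^{2s-1}.
$$
Its standard deviation is at most
$$
Cn^{-1/2}(\sigma+h^s)\|\psi\|_{L^2}\le C\varepsilon_n\|\psi\|_{L^2}\log^sn .
$$
Both are $O(\varepsilon_n^{2\beta-\eta/2}\log^sn)$, and Chebyshev's inequality finishes the proof. ∎

### A.6 Proof of Theorem 4.1(ii)

Suppose first that $\sigma\ge n^{-s/d}$. Apply Theorem 3.4(ii) with a small parameter $\eta'$ and with $\varepsilon=\varepsilon_n^{1+\eta'}$. The Kullback–Leibler divergence between the data under $F_0$ and $F_1$ is
$$
\frac{n\|u\|_{L^2}^2}{2|\mathbb X|\sigma^2}\le C\varepsilon_n^{2\eta'}\to0 .
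$$
The two-point bound proves the claim.

If $\sigma<n^{-s/d}$, then $\varepsilon_n\le2n^{-1/2-s/d}$. Since noise can be simulated, it suffices to treat $\sigma=0$. We hide the difference between $F_0$ and $F_1$ by a random change of coordinates, which keeps both maps in the class of flows.

*Step 1: The priors.* For small $\kappa>0$, put
$$
h=n^{-(1+4\kappa)/d},\qquad A=n^{-\kappa}h^s,\qquad \varepsilon=n^{-\kappa-1/2}A=n^{-1/2-s/d-O(\kappa)} .
$$
Take $F_1=F_0+u$ from Theorem 3.4(ii) for this $\varepsilon$, with a parameter $\eta'$ much smaller than $\kappa$. Let
$$
\Delta=|V(F_1)-V(F_0)|\ge\varepsilon^{2\beta+\eta'}.
$$

Let $W$ be the centered stationary Gaussian vector field with independent components and Cameron–Martin norm
$$
\|w\|_{\mathcal W}=A^{-1}\|w(h\,\cdot)\|_{H^{s+d+3}(\mathbb R^d)}.
$$
The Sobolev norm is the one defined by square integrals of derivatives. The paths of $W$ are $C^{s+1}$.

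Choose a cutoff $\chi$ supported in $\operatorname{int}\mathbb X$ and zero near the origin. Require $\chi=1$ on a fixed neighborhood of $F_0(\mathbb X)$ with $B(0,h)$ removed, and derivatives of order $j$ bounded by $Ch^{-j}$. Put $G=\chi W$ and $H=\mathrm{id}+G$.

Gaussian concentration and a union bound show that, with probability tending to one,
$$
\|G\|_j\le n^{-\kappa/2}h^{s-j}\qquad(0\le j\le s).
$$
On this event, $H$ is a diffeomorphism of $\mathbb X$ fixing the origin. For $j=0,1$, the map $F_j^G=HF_jH^{-1}$ is the time-one map of $H_*f_j$, and it tends to $F_0$ in $C^s$. It therefore belongs to $\mathcal F_r$ for large $n$. The two priors are the laws of $F_0^G$ and $F_1^G$ conditioned on this event. The conditioning changes probabilities by $o(1)$.

*Step 2: The volumes stay separated.* By (7), both $\|u\|_j$ and $\|G\|_j$ are $O(n^{-(s-j)/d})$ for $j=0,1$. Write $\mathcal DG=G\circ F_0-DF_0\,G$. Taylor's formula gives
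$$
F_j^G=F_j+\mathcal DG+O(n^{-(2s-1)/d})
$$
in the supremum norm. Applying (2) at $F_0$, we obtain
$$
V(F_j^G)=V(F_j)+L_{F_0}\mathcal DG+O(n^{-(2s-1)/d}).
$$
The remainder is $o(\Delta)$ for small $\kappa$, because $(2s-1)/d>1/2+s/d$.

The middle term is a centered Gaussian variable, with standard deviation $\sup_{\|w\|_{\mathcal W}\le1}|L_{F_0}\mathcal D(\chi w)|$. For such $w$,
$$
\|\mathcal D(\chi w)\|_s\le CAh^{-s}\le1,\qquad \|\mathcal D(\chi w)\|_{L^2}\le CAh^{d/2}=Cn^{-\kappa}\varepsilon .
$$
Theorem 3.4(i) bounds the standard deviation by $C(n^{-\kappa}\varepsilon)^{2\beta-\eta'}=o(\Delta)$. Thus, under prior $j$, the volume is $V(F_j)+o_{\mathbb P}(\Delta)$.

*Step 3: Latent states.* Write $x_i=H(z_i)$, so that $y_i=H(F_jz_i)$. Given $W$, the $z_i$ are independent with density $\det DH/|\mathbb X|$. This density has $\chi^2$-divergence $O(h^{2s-2})$ from the uniform one, and $nh^{2s-2}\to0$. At a cost of $o(1)$ in total variation, we may therefore take the $z_i$ uniform and independent of $W$.

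Put $w_i=F_0z_i$ and $I=\{i:u(z_i)\ne0\}$. In a neighborhood of $\mathbb Y$, the map $F_0$ has at most one fixed point $x_*$, and it is hyperbolic. This is where the condition on the period is used. On that neighborhood, $|F_0z-z|\ge c|z-x_*|$, or $|F_0z-z|\ge c$ if there is no fixed point.

Let $\mathcal E$ be the event that

- no $z_j$ lies within $C_1h$ of $0$ or $x_*$, for a large constant $C_1$;
- $|w_i-z_j|\ge n^{-2}$ and $|w_i-w_j|\ge n^{-2}$ for all $i\ne j$.

Then $\mathbb P(\mathcal E^c)\le C(nh^d+n^{2-2d})\to0$. On $\mathcal E$ we have $\chi(F_0z_i)=\chi(F_1z_i)=1$. Also, for $i\in I$ and any $j$, at most one of $z_j,w_j$ lies in $B(w_i,2h)$. In particular, $z_i$ does not.

On $\mathcal E$, the data under prior $j$ are a fixed function of the triples
$$
\bigl(z_i,\ W(z_i),\ F_jz_i+W(F_jz_i)\bigr),\qquad i\le n.\tag{12}
$$

*Step 4: The data laws merge.* Let $\phi$ be a smooth bump supported in the unit ball, with $\phi(0)=1$. For $i\in I$, define
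$$
\ell_i(x)=\phi\Bigl(\frac{x-w_i}{h}\Bigr)\prod_y\frac{(x-y)\cdot(w_i-y)}{|w_i-y|^2},
$$
where $y$ runs over the points $z_j,w_j$ with $j\ne i$ that lie in $B(w_i,h)$. Then $\ell_i(w_i)=1$, and $\ell_i$ vanishes at all $z_j$ and at all other $w_j$. Rescaling and the product rule give
$$
\|\ell_i\|_{\mathcal W}\le CA^{-1}\prod_y\frac{Ch}{|w_i-y|}.
$$

Let $n_i=\#\{j:|w_j-w_i|<2h\}$, so that $n_i\le2^{n_i-1}$. On $\mathcal E$,
$$
n_i\|\ell_i\|_{\mathcal W}^2\le CA^{-2}\prod_{j\ne i}\bigl(1+\pi(z_j-w_i)+\pi(w_j-w_i)\bigr),
$$
where $\pi(x)=Ch^2|x|^{-2}\mathbf 1\{n^{-2}\le|x|\le2h\}$. Since $d\ge2$, we have $\int\pi\le Ch^d\log n$. Given $z_i$, the factors are independent, so the product has expectation at most $\exp(Cnh^d\log n)=O(1)$. Consequently,
$$
\Sigma:=\sum_{i\in I}n_i|u(z_i)|^2\|\ell_i\|_{\mathcal W}^2
\quad\text{satisfies}\quad
\mathbb E[\mathbf 1_{\mathcal E}\Sigma]\le CA^{-2}n\varepsilon^2=Cn^{-2\kappa}.
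$$

Now define $W'=W+g_*+BW$, with
$$
g_*=\sum_{i\in I}u(z_i)\ell_i,\qquad BW=\sum_{i\in I}\bigl[W(F_1z_i)-W(w_i)\bigr]\ell_i .
$$
By construction, the triples (12) for $(F_0,W')$ equal those for $(F_1,W)$.

Functions with disjoint supports are orthogonal in $\mathcal W$, so $\|g_*\|_{\mathcal W}^2\le\Sigma$. The functional $w\mapsto w(y)-w(y')$ has norm at most $C(A/h)|y-y'|$ on $\mathcal W$. Hence the Hilbert–Schmidt norm of $B$ satisfies
$$
\|B\|_{\mathrm{HS}}\le C\frac Ah\sum_{i\in I}|u(z_i)|\,\|\ell_i\|_{\mathcal W}\le C\frac{A\sqrt n}{h}\,\Sigma^{1/2},
$$
and $A\sqrt n/h\to0$ because $s>1+d/2$.

Given the $z_i$, the map $W\mapsto W'$ acts on finitely many standard Gaussian coordinates and leaves the others unchanged. When $\|B\|_{\mathrm{HS}}\le1/2$, the Gaussian divergence formula bounds the Kullback–Leibler divergence between the two laws by $C(\|g_*\|_{\mathcal W}^2+\|B\|_{\mathrm{HS}}^2)$. This tends to zero in probability, so the two data laws have total variation distance $o(1)$.

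By Step 2, an estimator with error at most $\Delta/4$ identifies the prior, except on an event of probability $o(1)$. Its error therefore exceeds $\Delta/4$ with probability at least $1/2-o(1)$ under one of the priors. Finally, $\Delta/4\ge\varepsilon_n^{2\beta+\eta}$ for large $n$ when $\kappa$ and $\eta'$ are small. ∎

### A.7 Proof of Corollary 4.2

The ratio in (1) is minimized at $\tau=0$ exactly when
$$
s\sum_i\min\{1,\mu_i\tau\}\le(2s+d-m)\lambda\tau\qquad\text{for all }\tau\ge0 .
$$
The left side is concave in $\tau$ and vanishes at zero. The condition is thus equivalent to $s\sum_i\mu_i\le(2s+d-m)\lambda$. Taking $m=d-1$ and $m=d$ gives the two criteria. For $p=2$, the choice $\tau=1/\mu_1$ gives $\beta\le(s+1)/(2s+d)$. ∎

## References

[1] P. J. Menck, J. Heitzig, N. Marwan and J. Kurths, How basin stability complements the linear-stability paradigm, *Nature Physics* 9 (2013), 89–92.

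[2] V. I. Zubov, *Methods of A. M. Lyapunov and Their Application*, Noordhoff, 1964.

[3] Y. Meng, R. Zhou and J. Liu, Learning regions of attraction in unknown dynamical systems via Zubov–Koopman lifting: regularities and convergence, *IEEE Transactions on Automatic Control*, 2025.

[4] W. Tang, Data-driven domain of attraction estimation via convergent Koopman–Zubov approximation, arXiv:2608.01018.

[5] X. Chen and W. Y. Gao, Thin sets are not equally thin: minimax learning of submanifold integrals, arXiv:2507.12673.

[6] J. Blanchet, H. Chen, Y. Lu and L. Ying, When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality, arXiv:2305.16527.

[7] V. Koltchinskii, L. Sakhanenko and S. Cai, Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: nonparametric kernel estimation and hypotheses testing, *Annals of Statistics* 35 (2007), 1576–1607.

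[8] D. L. Donoho and R. C. Liu, Geometrizing rates of convergence, II and III, *Annals of Statistics* 19 (1991), 633–701.

[9] P. J. Bickel, C. A. J. Klaassen, Y. Ritov and J. A. Wellner, *Efficient and Adaptive Estimation for Semiparametric Models*, Johns Hopkins University Press, 1993.

[10] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[11] M. W. Hirsch, C. C. Pugh and M. Shub, *Invariant Manifolds*, Lecture Notes in Mathematics 583, Springer, 1977.

[12] P. Hartman, On local homeomorphisms of Euclidean spaces, *Boletín de la Sociedad Matemática Mexicana* 5 (1960), 220–241.
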